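# Lower bounds on the error of low density theories of the Instantaneous Normal Modes spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavagna, Giardina and Parisi computed the Instantaneous Normal Modes spectrum of a dilute liquid by treating the pair blocks of the Hessian as independent, and proposed a Hypernetted Chain (HNC) scheme as the way to do better. We study how far this programme can go for soft spheres, $V=r^{-m}$ with $m>d$. We prove that the density expansion of the true spectrum converges on the real axis when $\rho\beta^{d/m}$ and $\rho|\lambda|^{-d/(m+2)}$ are small. We then show that the independent approximation, even with the exact pair correlation function, misplaces a fraction of the modes which does not vanish with the density. This holds for $d=1$, $m>1$, and for $d=3$, $m\ge12$, where the error is found among the unstable modes. The full HNC approximation, defined by its diagrams, has the same defect in every dimension when $m$ is large. In one dimension HNC and each finite order virial closure have it for all but finitely many $m$.

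## 1. Introduction

This paper concerns the accuracy of analytic theories of the Instantaneous Normal Modes (INM) spectrum, the equilibrium density of eigenvalues of the Hessian of a liquid. This spectrum underlies the harmonic description of short time dynamics, and its negative part has been related to diffusion and to the glass transition [3].

Wu and Loring, and Wan and Stratt [4], computed it using a Gaussian ansatz for auxiliary fields. Cavagna, Giardina and Parisi (CGP) [1, 2] removed this ansatz, at the price of taking the pair blocks of the Hessian to be independent, and solved the resulting equation for soft spheres in one dimension. In [1] they also tested the independence assumption in three dimensions, by scrambling simulated Hessians, and found good agreement. They further recognized their equation as the first step of a generalized HNC scheme, whose later terms they proposed as corrections.

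One might expect these approximations to become exact at vanishing density. However, the typical eigenvalue shrinks like $\rho^{(m+2)/d}$, and on this scale no small parameter is left. To decide whether an error survives, one must control the whole expansion on the real axis and exclude cancellations among the neglected terms. For soft spheres with $m>d$ we prove the following.

- At low density, the density expansion converges for $|\lambda|\ge C\rho^{(m+2)/d}$, and the spectrum is analytic there (Theorem 1).
- The independent approximation misplaces a fraction of the modes which stays bounded below as $\rho\to0$, for $d=1$ and for $d=3$, $m\ge12$ (Theorems 2 and 3).
- Every stage of the HNC scheme, including the complete sum, has this defect for large $m$. For $d=1$, each such stage and each finite order virial closure has it for all but finitely many $m$ (Theorem 4).

The closest earlier work is the formal low density expansion of Mézard, Parisi and Zee [5] for Euclidean random matrices on independent points. Bordenave [6] obtained the limiting spectrum and its moments for bounded kernels of compact support. Campbell and O'Rourke [7] constructed the limiting spectrum for scalar independent ensembles. Analyticity of the density of states is known for the strongly disordered Anderson model with an analytic site distribution [8]. We know of no earlier convergence theorem or error lower bound for the Hessian of a Gibbs liquid. Our proofs borrow Penrose's grouping of graphs by trees [9], the idea of complex dilation [10], and the picture of strongly coupled particles as rigid clusters [11].

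## 2. General procedure

Let $V(x)=|x|^{-m}$ on $\mathbb R^d$, with real $m>d$, and put
$$p=m+2,\qquad \alpha=d/p,\qquad \kappa=1/(m+1).$$
In units of $m(m+1)$ the Hessian of $V$ is
$$J(x)=|x|^{-p}\left[\hat x\hat x^T-\kappa(1-\hat x\hat x^T)\right].$$
For an edge $e=\{j,l\}$ write $x_e=x_j-x_l$ and $u_e=u_j-u_l$. A set $H$ of edges defines a symmetric matrix $A_H$ by
$$u\cdot A_Hu=\sum_{e\in H}u_e\cdot J(x_e)u_e .$$
The Hessian of $N$ particles corresponds to the complete graph $K_N$.

We use the grand canonical ensemble in a cube $\Lambda$ with free boundary, at inverse temperature $\beta$ and activity $\zeta$, with $\zeta\beta^{d/m}$ small. Let $\rho$ be the limiting density. The INM spectrum $\mu$ is the weak limit of $\langle\sum_a\delta_{\lambda_a}\rangle/(d\langle N\rangle)$ as $\Lambda\uparrow\mathbb R^d$. We use the resolvent in the form
$$R(z)=\int f_z\,d\mu,\qquad f_z(\lambda)=\frac{\lambda}{\lambda-z}.$$
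Wherever $R$ continues analytically across $\mathbb R\setminus\{0\}$, the measure $\mu$ has the density
$$D(\lambda)=\frac{\operatorname{Im}R(\lambda+i0)}{\pi\lambda}.\tag{1}$$

The *scrambled ensemble* is the factorized ensemble of [1]. In $A_{K_N}$ the vectors $x_e$ are taken independent, with density $\rho g(x)/N$ on the centred ball that gives total mass one, and $N\to\infty$. Here $g$ is either $e^{-\beta V}$ or the exact pair correlation function. All our statements hold for both choices. A tilde marks a quantity computed in an approximation.

The two dimensionless parameters are
$$\Gamma=\rho\beta^{d/m},\qquad \xi=\rho|\lambda|^{-\alpha}.$$
We say that an approximation has a **residual error** if there are a compact interval $I\not\ni0$ and constants $c,\Gamma_0>0$ such that
$$\left|\int_{\rho^{1/\alpha}I}(\tilde D-D)\,d\lambda\right|\ge c\qquad\text{whenever }0<\Gamma<\Gamma_0.\tag{2}$$
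Constants $c,C$ may depend on $d$, $m$ and the approximation.

## 3. The present approach

### 3.1 A tree bound

For a set $H$ of edges on $\{1,\dots,n\}$ define
$$B(H)=\exp\Big[-\beta\sum_{e\in H}V(x_e)\Big],\qquad F(H)=B(H)\,\frac1d\operatorname{tr}f_z(A_H)_{11},$$
where the subscript selects the $d\times d$ block of particle 1. For disjoint edge sets $G,K$ put
$$\Delta_GF(K)=\sum_{H\subseteq G}(-1)^{|G\setminus H|}F(K\cup H),\qquad \Delta_GF=\Delta_GF(\emptyset).$$
The weights of a connected graph $G$ are
$$M_G=\int\Delta_GB\,dx_2\cdots dx_n,\qquad W_G=\int\Delta_GF\,dx_2\cdots dx_n .$$
We allow complex $\beta$ and write $L=1+|\beta|^{d/m}$.

**Lemma 1.** *Let $z=i$, $\operatorname{Re}\beta\ge0$, and let $T$ be a tree on $n\ge2$ vertices with degrees $q_v$. There is a function $\psi_T$ of $(x_e)_{e\in T}$ such that, for all $K$ disjoint from $T$ and arbitrary nonzero vectors $x_e$,*
$$|\Delta_TF(K)|,\ |\Delta_TB(K)|\le\psi_T,\qquad \int\psi_T\le(CL)^{n-1}\prod_vq_v!\,.$$

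*Proof.* For $e=\{j,l\}\in T$ put $q_e=\max(q_j,q_l)$ and
$$\epsilon_e=|\beta||x_e|^{-m}+4q_e|x_e|^{-p}.$$
Call $e$ weak if $\epsilon_e<1$. Expand the differences in the other edges of $T$. This costs a factor 2 per edge and changes only the set $K$.

For each weak edge, multiply $V(x_e)$ and $J(x_e)$ by a complex number $w_e$ with $|w_e|\le1/\epsilon_e$. Since
$$\sum_{e\in T}\frac{|u_e|^2}{4q_e}\le\frac12\|u\|^2,$$
the Cauchy–Schwarz inequality shows that $E=\sum w_eA_{\{e\}}$ has norm at most $1/2$. As $A_K$ is Hermitian, $\|(A_K+E-i)^{-1}\|\le2$. The interpolated $F$ and $B$ are therefore holomorphic in the $w_e$ and bounded by $3\exp(n-1)$.

By Schwarz's lemma, taking the difference between $w_e=1$ and $w_e=0$ multiplies such a bound by $2\epsilon_e$. We may thus take
$$\psi_T=3\cdot6^{n-1}\prod_{e\in T}\min(1,\epsilon_e).\tag{3}$$
Finally $\int\min(1,\epsilon_e)\,dx_e\le CLq_e$, and $\prod_eq_e\le\prod_vq_v^{q_v}\le C^n\prod_vq_v!$. ∎

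In particular, for every spanning tree $T$ of $G$,
$$|\Delta_GF|,\ |\Delta_GB|\le2^{|G|}\psi_T.\tag{4}$$

To sum over all connected graphs we follow [9]. Order the edges of $K_n$, and assign to $G$ the spanning tree chosen by the greedy algorithm. The graphs assigned to $T$ are those with $T\subseteq G\subseteq T\cup K(T)$, where $K(T)$ consists of the edges that come later than all edges of the path in $T$ joining their ends. Their terms $\Delta_GF$ add up to $\Delta_TF(K(T))$.

There are $(n-2)!/\prod(q_v-1)!$ trees with given degrees. There are at most $4^n$ degree sequences, and $\prod q_v\le2^n$. Hence
$$\Big|\sum_{G\text{ connected}}\Delta_GF\Big|\le\sum_T\psi_T,\qquad \sum_T\int\psi_T\le(n-1)!\,(CL)^{n-1},\tag{5}$$
and likewise for $B$.

### 3.2 Convergence on the real axis

**Theorem 1.** *Let $m>d\ge1$. For small $\Gamma$ the limit $\mu$ exists. In the region $C(\Gamma+\xi)<1$ it has a real analytic density, and*
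$$D(\lambda)=\sum_{n\ge1}\rho^nD_n(\lambda),\qquad |\lambda\,\rho^nD_n(\lambda)|\le[C(\Gamma+\xi)]^n,$$
*with $D_n$ independent of $\rho$. The same holds for the scrambled ensemble.*

*Proof.* The substitution $x=y^{-1/p}x'$ turns the parameters $(z,\zeta,\beta)=(iy,\zeta,\beta)$ into $(i,\zeta y^{-\alpha},\beta y^{m/p})$. Thus (5) controls the series below at $z=iy$ whenever $|\zeta|(y^{-\alpha}+|\beta|^{d/m})$ is small.

*The liquid.* Insert $F(K_N)=\sum_G\Delta_GF$ in the grand canonical average. The term $\Delta_GF$ is the product of the term for the component of vertex 1 and of ordinary Mayer bonds among the remaining particles. The sum over the latter cancels the partition function. Dominated convergence as $\Lambda\uparrow\mathbb R^d$ gives
$$(\rho,\ \rho R)=\sum_{n\ge1}\frac{\zeta^n}{(n-1)!}\sum_{G\text{ connected on }n\text{ vertices}}(M_G,\ W_G).\tag{6}$$
The pair density is at most $\zeta^2e^{-\beta V}$, and $\int e^{-\beta V}\|J\|<\infty$, so the finite volume spectra have bounded first absolute moments. They are therefore tight, and convergence at $z=iy$ for large $y$ implies weak convergence.

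At $z=i$, the series (6) are holomorphic for $L|\zeta|<c$, $\operatorname{Re}\beta>0$, and continuous up to $\operatorname{Re}\beta=0$. Since $\rho=\zeta(1+O(L|\zeta|))$, we can solve for $\zeta$, with $|\zeta|\le2|\rho|$. Then $R(i)=\Phi(\rho,\beta)$, where $\Phi$ has the following property.

**(P)** $\Phi$ is bounded and holomorphic for $L|\rho|<c$, $\operatorname{Re}\beta>0$. It is continuous up to $\operatorname{Re}\beta=0$, and it vanishes at $\rho=0$.

*The scrambled ensemble.* Let $\chi(y)=e^{-\beta V(y)-\beta V(y-x)}$. The exact pair density is a ratio of partition functions, whose Mayer expansion is
$$\rho^2g(x)=\zeta^2e^{-\beta V(x)}\exp\sum_{n\ge1}\frac{\zeta^n}{n!}\int\Big[\prod_j\chi(y_j)-1\Big]\sum_{G\text{ connected}}\Delta_GB\;dy .$$
The bracket is bounded by $\sum_j|\chi(y_j)-1|$, and $\int|\chi-1|\le CL$. By (5), $g$ has the regularity stated in (P), with $|g|\le C|e^{-\beta V}|$, and $g=1$ at $\beta=0$.

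Let $F_0$ be $F$ with $\beta=0$, and expand $F_0(K_N)$ as before. Only connected graphs containing vertex 1 contribute. There are $\binom{N-1}{n-1}$ vertex sets of size $n$, so (5) bounds the series uniformly in $N$. If $G$ has an edge outside a spanning tree, the matrix $J(x_e)$ of that edge tends to zero in probability. By (4) and dominated convergence, the contribution of $G$ then vanishes as $N\to\infty$. Only trees remain:
$$\tilde R=\sum_{n\ge2}\frac{\rho^{n-1}}{(n-1)!}\sum_T\int\Delta_TF_0\prod_{e\in T}g(x_e)\,dx_e.\tag{7}$$
Tightness follows as before, and $\tilde\Phi=\tilde R(i)$ satisfies (P).

*Dilation.* In both cases the scaling gives, for $z=iy$ with $y$ large,
$$R(z)=\Phi\big(\rho(-iz)^{-\alpha},\ \beta(-iz)^{m/p}\big).\tag{8}$$
By (P), the right side is holomorphic when
$$\Gamma+\rho|z|^{-\alpha}<c,\qquad |\arg(-iz)|<\min(\pi,\pi p/2m).$$
Since $p>m$, this sector contains both real half axes. The theorem follows from the identity theorem, equation (1), and Cauchy's estimates in the first argument of $\Phi$. ∎

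### 3.3 A criterion for a residual error

**Lemma 2.** *Suppose an approximation is given by (1) and (8) with a function $\tilde\Phi$ satisfying (P), and*
$$\tilde\Phi(\rho,0)-\Phi(\rho,0)=\delta\rho^n+O(\rho^{n+1}).$$
*If $\delta\ne0$ and $\sigma=n\alpha$ is not an integer, the approximation has a residual error.*

*Proof.* At $z=\lambda$ the second argument in (8) has modulus $(\Gamma/\xi)^{m/d}$. Let $\pm$ be the sign of $\lambda$. As $\Gamma\to0$, locally uniformly in small $\xi>0$,
$$|\lambda|(\tilde D-D)\longrightarrow\pm\frac1\pi\operatorname{Im}\big(\delta e^{\pm i\pi\sigma/2}\big)\,\xi^n+O(\xi^{n+1}).\tag{9}$$
The two coefficients cannot both vanish. Choose the sign accordingly, and integrate over $\xi_0\le\xi\le2\xi_0$ for a small fixed $\xi_0$, using $|d\lambda/\lambda|=d\xi/(\alpha\xi)$. ∎

At $\beta=0$ we have $\rho=\zeta$ and $g=1$. The first graph in (6) that is missing from (7) is the triangle. For the scrambled ensemble, therefore,
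$$n=2,\qquad \sigma=2d/p,\qquad \delta=-\tfrac12W_{K_3}.$$

Suppose $\sigma<1$. By symmetry $W_{K_3}=(3d)^{-1}\int\Delta_{K_3}\operatorname{Tr}f_i(A)$. Use polar coordinates in $\mathbb R^{2d}$ and
$$\int_0^\infty f_i(\pm tr^{-p})\,r^{2d-1}dr=\frac{\pi\,t^\sigma}{p\sin\pi\sigma}e^{\pm i\pi\sigma/2}\qquad(t\ge0).$$
Writing $A_\pm\ge0$ for the positive and negative parts of $A$, we get
$$W_{K_3}=\frac{\pi}{\sin\pi\sigma}\sum_\pm\tau_\pm e^{\pm i\pi\sigma/2},\qquad \tau_\pm=\frac1{3dp}\int_{S^{2d-1}}\Delta_{K_3}\operatorname{Tr}A_\pm^\sigma .$$
Both integrals converge absolutely, by Fubini's theorem and because the two phases are linearly independent over $\mathbb R$. Equation (9) becomes
$$|\lambda|(\tilde D-D)\longrightarrow-\tfrac12\tau_\pm\,\xi^2+O(\xi^3).\tag{10}$$
In the next two sections we show that one of the two integrands is negative for every shape of the triangle.

## 4. The one dimensional case

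**Theorem 2.** *For $d=1$ and every $m>1$, the scrambled ensemble has a residual error. One can take $I\subset(0,\infty)$, with the integral in (2) positive.*

*Proof.* For a triangle with spring constants $a,b,c\ge0$,
$$\det(1+A)=1+2(a+b+c)+3(ab+bc+ca).$$
Direct differentiation gives
$$\partial_a\partial_b\partial_c\log\det(1+A)=-\frac{2(1+3a)(1+3b)(1+3c)}{\det(1+A)^3}<0 .$$
Integrating over a box shows that $\Delta_{K_3}\log\det(1+tA)<0$ for every $t>0$. Here $\sigma=2/p<1$, and
$$\lambda^\sigma=\frac{\sigma\sin\pi\sigma}{\pi}\int_0^\infty\log(1+t\lambda)\,t^{-1-\sigma}dt .$$
Hence $\Delta_{K_3}\operatorname{Tr}A^\sigma<0$ and $\tau_+<0$. Now apply (10). ∎

## 5. The three dimensional case

CGP regarded one dimension as a test case and expected their approximation to be quantitative in three. Here the blocks $J$ are indefinite and do not commute, so the determinant argument is not available. A definite sign can still be found in the unstable part of the spectrum.

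**Theorem 3.** *For $d=3$ and every $m\ge12$, the scrambled ensemble has a residual error. One can take $I\subset(-\infty,0)$, with the integral in (2) positive. Scrambling thus puts too many unstable modes in this window, however low the density.*

By (10), it suffices to prove the following.

**Lemma 3.** *Let $d=3$, $m\ge12$, $\sigma=6/p\le3/7$ and $S(H)=\operatorname{Tr}(A_H)_-^\sigma$. For every nondegenerate triangle with longest side $r$,*
$$\Delta_{K_3}S\le-0.06\,(\kappa r^{-p})^\sigma .$$

*Proof.* Bond $j$ has transverse stiffness $-t_j$ and longitudinal stiffness $t_j/\kappa$. By homogeneity we may assume $t_1\ge t_2\ge t_3=1$.

The displacements split into two invariant sectors, in the plane of the triangle and normal to it. Each bond has one transverse direction in each sector, so $S(j)=2(2t_j)^\sigma$. Write
$$\Delta_{K_3}S=[S(123)-S(12)]+2\cdot2^\sigma-\sum_{j=1,2}[S(j3)-S(j)].\tag{11}$$

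*Two bonds.* Take two bonds with parameters $t\ge t'$, and let $y,y'$ be the displacements of their ends relative to the common vertex. With the centre of mass fixed,
$$\|u\|^2=\tfrac23\left(|y|^2-y\cdot y'+|y'|^2\right).$$
By the law of inertia, each sector has exactly two negative eigenvalues. In the normal sector their moduli are
$$\nu_\pm=t+t'\pm\sqrt{t^2-tt'+t'^2}.$$
These increase with $t$ and $t'$, and satisfy $\nu_-\ge t'$, $\nu_+\ge2t$ and $\nu_+\nu_-=3tt'$.

In the planar sector both moduli are at least $\nu_-$. To see this, take $y,y'$ transverse, with lengths $a,a'$. The quadratic form is $-ta^2-t'a'^2$, and $\|u\|^2\le\frac23(a^2+aa'+a'^2)$. Comparison with the normal sector shows that the Rayleigh quotient is at most $-\nu_-$ on this two dimensional space.

*Adding bond 3 to bonds 1 and 2.* In each sector $A_{\{3\}}\ge-vv^T$, where $v\cdot u$ is the transverse displacement across bond 3 and $\|v\|^2=2$. Replacing $A_{\{3\}}$ by $-vv^T$ can only increase $S(123)$.

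Consider the subspace of codimension two on which bonds 1 and 2 have no transverse displacement. There the form of $A_{\{1,2\}}-vv^T$ is at least
$$\kappa^{-1}(|y|^2+|y'|^2)-|y-y'|^2\ge0 .$$
So no third negative eigenvalue appears. By interlacing, the two existing moduli move up through nonoverlapping intervals of $[1,\infty)$. All eigenvalues decrease and the trace drops by 2, so these intervals have total length at most 2. Since $\sigma\nu^{\sigma-1}$ is decreasing, the two sectors together give
$$S(123)-S(12)\le2(3^\sigma-1).\tag{12}$$

*Adding bond 3 to a single bond.* Now $t=t_j$ and $t'=1$. In the normal sector $\nu_+\nu_-=2t\cdot\frac32$ and $\nu_+\ge2t>\frac32$. Therefore
$$\nu_+^\sigma+\nu_-^\sigma-(2t)^\sigma\ge(3/2)^\sigma .$$

In the planar sector, restrict all displacements to the transverse direction of bond $j$. The form is then at most that of a scalar chain with springs $-t$ and $1/\kappa$. The negative eigenvalue $-\nu$ of this chain satisfies
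$$2t=\nu\Big(1+\frac1{3+2\kappa\nu}\Big).$$
The larger planar modulus is at least $\nu$, and the smaller is at least $\nu_-$. Thus
$$S(j3)-S(j)\ge(3/2)^\sigma+\nu_-^\sigma-[(2t)^\sigma-\nu^\sigma].$$
Let $\eta$ be the right side minus $3^\sigma+2^\sigma-1$.

If $t\le2$, we use $\nu\ge3t/2$ and $\nu_-\ge1$ to get
$$\eta\ge2+(3/2)^\sigma-2^\sigma-4^\sigma .$$

If $t\ge2$, then $\nu_-\ge3-\sqrt3>5/4$. With $w=\kappa\nu$, the inequality $w^\sigma\le1-\sigma+\sigma w$ gives
$$(2t)^\sigma-\nu^\sigma\le\frac{\sigma\kappa^{-\sigma}w^\sigma}{3+2w}\le\kappa^{-\sigma}\max\Big\{\frac{\sigma(1-\sigma)}3,\frac{\sigma^2}2\Big\}\le13^{3/7}\cdot\frac9{98}<0.28 .$$
Here we used that $(m+1)^{6/(m+2)}$ decreases for $m\ge12$. Hence
$$\eta\ge0.72+(3/2)^\sigma+(5/4)^\sigma-3^\sigma-2^\sigma .$$

Both lower bounds decrease with $\sigma$. At $\sigma=3/7$ they equal $0.032\ldots$ and $0.062\ldots$, so $\eta>0.03$ in all cases. Inserting this and (12) in (11) proves the lemma. ∎

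## 6. Comparison with the HNC and virial approaches

### 6.1 The higher approximations

The generalized liquid of [1, 4] has coordinates $X=(x,\phi)$, where $\phi$ is a replicated displacement. Its one particle weight is $\zeta e^{U}$ with $U=-z\phi^2/2$, and its Mayer bond is
$$b(X,X')=\exp\left[-\beta V(x-x')+\tfrac12(\phi-\phi')\cdot J(x-x')(\phi-\phi')\right]-1 .$$

CGP propose to keep successive terms of the trace in the HNC free energy. We take this trace with its standard factor $1/2$ [12] and keep rings of at most $k$ bonds, $3\le k\le\infty$. The stationarity equations for the one particle function $s$ and the pair function $1+h$ are
$$1+h=(1+b)e^\gamma,\qquad \gamma=\sum_{j=2}^{k-1}(-1)^jh^{*j},$$
$$s(X)=\zeta e^{U}\exp\int dX'\,s(X')\left[h-\gamma-\tfrac12h\gamma\right],\tag{13}$$
where $*$ is convolution with weight $s$. We call this scheme HNC$_k$. The full HNC approximation is $k=\infty$.

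A second way to improve the theory is the virial closure VIR$_k$, for $2\le k<\infty$:
$$s(X_1)=\zeta e^U\exp\sum_{n=2}^k\frac1{(n-1)!}\sum_{G}\int\prod_{e\in G}b_e\prod_{j=2}^ns(X_j)\,dX_j.\tag{14}$$
Here $G$ runs over the 2-connected graphs on $n$ vertices, a single edge included. VIR$_2$ is the equation of CGP.

Iterating (13) or (14) expresses $s$ as a formal sum of rooted connected graphs. At zero replicas the Gaussian integrals give a simple rule: a graph $G$ with $n$ vertices contributes $\zeta^nM_G$ to $\rho$ and $\zeta^nW_G$ to $\rho\tilde R$. **We take this rule as the definition of the approximations**, so no proof relies on replicas. We eliminate $\zeta$ in favour of $\rho$, continue in $z$ from the imaginary axis, and define $\tilde D$ by (1). Without truncation, (14) is the decomposition of a rooted graph into blocks, and it reproduces (6).

**Theorem 4.** *Let $m>d$.*

*(a) The series for HNC$_k$ and VIR$_k$ converge for small $\Gamma+\xi$, and $\tilde D$ has an expansion as in Theorem 1.*

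*(b) There is $m_0(d)$ such that, for $m\ge m_0(d)$, the scrambled ensemble and every HNC$_k$, $3\le k\le\infty$, have a residual error.*

*(c) For $d=1$, each HNC$_k$ and each VIR$_k$ has a residual error for all but finitely many $m>1$.*

*(d) Suppose $m+2>3d$, as for $d=3$, $m=12$. At fixed $\beta>0$ and $\lambda\ne0$, every HNC$_k$ satisfies $\tilde D-D=\rho^3\mathcal E(\lambda)+O(\rho^4)$, where $\mathcal E$ is analytic on each half axis and is not identically zero on $\mathbb R\setminus\{0\}$.*

### 6.2 Convergence: proof of (a)

Expand each exponential in (13) as a sum of ordered products of $\ell$ factors, with coefficient $1/\ell!$. The resulting terms have the following structure.

- An $h$-term consists of $\ell$ $\gamma$-terms in parallel, and at most one direct bond.
- A $\gamma$-term is a chain of at least two $h$-terms, with an $s$-term attached at each junction.
- An $s$-term is a root with $\ell$ factors. Each factor is an $h$-, $\gamma$- or $h\gamma$-term leading to a new vertex, which carries an $s$-term.

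Each $\gamma$-term and each factor of an $s$-term introduces a vertex of its own. A chain of $j$ $h$-terms introduces $j-1\ge j/2$ junctions. So a term with $n$ vertices contains at most $2n$ $h$-terms, and at most $2n$ edges. It is described by a plane tree with $O(n)$ nodes and a fixed finite set of labels. There are therefore at most $C^n$ such terms. The coefficient of each is at most $\prod1/\ell!$ in modulus, and $\sum\ell\le n$.

We claim that the graph of each term has a spanning tree with
$$\prod_vq_v!\le C^n\prod\ell!\,.\tag{15}$$
We prove two statements by simultaneous induction.

1. A $\gamma$-term has a spanning tree in which both terminals are leaves.
2. A parallel combination of $\ell$ $\gamma$-terms and at most one bond has a spanning tree in which a prescribed terminal is a leaf and the other has degree at most $\ell+1$.

For the second statement, take the union of the trees of the components and delete all but one of the edges at the prescribed terminal. For the first, apply the second to each link of the chain, prescribing the outer terminals in the first and last links. In the factors of an $s$-term, always prescribe the root.

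Charge each exponential of an $h$-term to its unprescribed terminal, and each exponential of an $s$-term to its root. Every vertex is charged at most three times, and its degree is at most 2 plus the sum of the corresponding numbers $\ell$. The multinomial inequality gives (15).

For VIR$_k$ a term has at most $kn$ edges, and the number of terms is again at most $C^n$. Each block has a spanning tree in which its root is a leaf. Then $q_v\le k+\ell$, where $\ell$ belongs to the exponential at $v$, and (15) holds again.

By Lemma 1, (4) and (15), the coefficients of $\zeta^n$ in $\rho$ and $\rho\tilde R(i)$ are at most $(CL)^{n-1}$. Property (P) and equation (8) now follow as in Theorem 1. ∎

### 6.3 The first wrong term

The first equation of (13) gives
$$h-\gamma-\tfrac12h\gamma=b+\tfrac12b\gamma+O(\gamma^3).$$
Put $\theta=1$ for $k=3$ and $\theta=0$ for $k\ge4$. Then
$$\gamma=b*b+[b\,(b*b)]*b+b*[b\,(b*b)]+(1+\theta)\,b*b*b+O(s^3).$$

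The exact exponent in (14) contains the triangle, the square $C_4$, and the two rooted forms of the square with one diagonal, each with coefficient $1/2$. It also contains $K_4$ with coefficient $1/6$. Comparing the two exponents, we find
$$\tilde R-R=\rho^3\delta+O(\rho^4),\qquad \delta=\tfrac\theta2W_{C_4}-\tfrac16W_{K_4}\qquad(\mathrm{HNC}_k).\tag{16}$$
Similarly,
$$\tilde R-R=\rho^k\delta+O(\rho^{k+1}),\qquad \delta=-\frac1{k!}\sum_GW_G\qquad(\mathrm{VIR}_k),\tag{17}$$
where $G$ runs over the 2-connected graphs on $k+1$ vertices. In both cases the change in $\zeta(\rho)$ enters only at the next order.

In these expressions symmetry allows us to replace $\frac1d\operatorname{tr}(\cdot)_{11}$ by $\frac1{nd}\operatorname{Tr}$, where $n$ is the number of vertices.

### 6.4 Steep potentials: proof of (b)

Let $\beta=0$ and $z=i$. Fix $n$ points whose distances are distinct and different from 0 and 1. Let $r(H)$ be the number of edges in a maximal forest of those edges of $H$ that are shorter than 1. We claim that
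$$\operatorname{Tr}f_i(A_H)\to d\,r(H)\qquad(m\to\infty).\tag{18}$$

The edges longer than 1 contribute matrices whose norms tend to zero, so we discard them. Take the minimal spanning forest of the remaining edges, and let $Y$ map $u$ to the vectors $|J(x_e)|^{1/2}u_e$ on this forest. The map $Y$ is onto, and its smallest singular value diverges because $\kappa|x_e|^{-p}\to\infty$.

An edge $e'$ outside the forest is longer than every edge $e$ of the forest path joining its ends. Its quadratic form is therefore bounded in modulus by
$$n\kappa^{-1}\max_e(|x_e|/|x_{e'}|)^p\,\|Yu\|^2=o(1)\|Yu\|^2 .$$
The matrix is thus $Y^T(\Sigma+o(1))Y$, where $\Sigma=\bigoplus\operatorname{sgn}J(x_e)$ is orthogonal. It has exactly $d\,r(H)$ nonzero eigenvalues, and they all diverge in modulus. This proves (18).

Equations (3) and (4) give an integrable majorant independent of $m$. Moreover, $\Delta_Gr$ vanishes unless every edge of $G$ is shorter than 1. Let $v_G>0$ be the volume of that region. There $\Delta_Gr=-1$ for a cycle. For $K_4$, grouping the subgraphs by their number of edges gives
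$$\Delta_{K_4}r=-6+30-56+45-18+3=-2 .$$
Consequently
$$W_{K_3}\to-\tfrac13v_{K_3},\qquad W_{C_4}\to-\tfrac14v_{C_4},\qquad W_{K_4}\to-\tfrac12v_{K_4}.$$
For the scrambled ensemble $\delta\to v_{K_3}/6$. For HNC$_k$,
$$\delta\to\tfrac1{12}v_{K_4}-\tfrac\theta8v_{C_4},$$
which is nonzero for both values of $\theta$ because $v_{C_4}\ge v_{K_4}$. For large $m$ we also have $0<\sigma<1$, so Lemma 2 applies. ∎

### 6.5 One dimension: proof of (c)

We first show that $\delta\ne0$ for VIR$_k$ when $m$ is large. Put $n=k+1$.

If $G$ has no isolated vertex and is not 2-connected, then $r$ is additive over two nonempty parts of its edge set, and $\Delta_Gr=0$. By inclusion and exclusion,
$$\sum_{G\text{ 2-connected}}\Delta_Gr=\sum_{Q\subseteq\{1,\dots,n\}}(-1)^{n-|Q|}\,r(K_Q).$$
On a line, $r(K_Q)$ counts the gaps shorter than 1 between consecutive points of $Q$. Whether two points are consecutive in $Q$ depends only on them and on the points between them. So only the two extreme points survive in the alternating sum. The sum equals $(-1)^n$ if the diameter is less than 1, and zero otherwise. This region has volume $n$, so $\delta\to(-1)^k/k!\ne0$.

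It remains to prove analyticity in $p$ at $\beta=0$. Since $A_H\ge0$, the proof of Lemma 1 applies at every $z\notin[0,\infty)$, with other constants. Scaling gives $W_G(z)=(-z)^{-(n-1)/p}W_G(-1)$, so we may work at $z=-1$.

The matrix forest theorem [13] states that $\det(1+A_H)$ is the sum, over rooted spanning forests of $H$, of the products of their spring constants. It also states that each cofactor is a part of this sum. Each term has the form $P^{-p}$ with $P>0$, and the number of terms is at most a constant $a$ depending on $n$.

Take complex $p$ with $\operatorname{Re}p>2$ and $|\operatorname{Im}p|\log(4a)<\operatorname{Re}p$. The terms whose modulus is within a factor $4a$ of the largest differ from it in phase by less than 1. The other terms add up to at most a quarter of the largest. Hence $|\det(1+A_H)|$ is at least three quarters of the modulus of the largest term, and $(1+A_H)^{-1}$ is bounded uniformly in the positions and in $p$.

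The proof of Lemma 1, with smaller discs, now gives the majorant $C\prod_{e\in T}\min(1,|x_e|^{-2})$. So $\delta$, evaluated at $z=-1$, is holomorphic in $p$ near $[3,\infty)$. It is nonzero for large $p$, and therefore has finitely many zeros on this half line. The number $\sigma$ is an integer for only finitely many $p\ge3$. Lemma 2 completes the proof. ∎

### 6.6 A fixed eigenvalue: proof of (d)

By (16), $\mathcal E(\lambda)=\operatorname{Im}\delta(\lambda)/(\pi\lambda)$. By (P) and (8), $\delta(z)$ is holomorphic near the closed upper half plane with the origin removed, and at fixed $\beta$ it is $O(1+|z|^{-3\alpha})$.

Suppose $\mathcal E\equiv0$. Reflection extends $\delta$ to $\mathbb C\setminus\{0\}$. Since $3\alpha<1$, the singularity at 0 is removable, and $\delta$ is constant by Liouville's theorem. We obtain a contradiction by showing that $z\delta(z)$ has a finite nonzero limit as $z\to i\infty$.

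In this limit $zf_z(A)\to-A$. In the notation of Lemma 1,
$$\|zf_z(A_K+E)\|\le2\|A_K\|+1\qquad(z=iy,\ y\ge1).$$
Also $B(K)\|A_K\|$ is bounded for four particles at fixed $\beta>0$. The proof of that lemma therefore justifies dominated convergence. For $G=C_4$ or $K_4$, labelled so as to contain the edge $12$, we obtain
$$zW_G\to\frac{|G|}{2d}I_G,\qquad I_G=\int\operatorname{tr}J(x_{12})\,e^{-\beta V(x_{12})}\prod_{e\in G\setminus\{12\}}\big(1-e^{-\beta V(x_e)}\big).$$
Since $\operatorname{tr}J>0$, we have $0<I_{K_4}\le I_{C_4}$. Hence
$$z\delta\to\frac1d\Big(\theta I_{C_4}-\frac12I_{K_4}\Big)\ne0.\qquad∎$$

## 7. Conclusion

At a fixed eigenvalue, the low density expansion of the INM spectrum of soft spheres converges. On the scale of the typical modes, lowering the density does not remove the error of the independent approximation, for $d=1$ and for $d=3$, $m\ge12$. For steep potentials, summing the whole HNC series does not remove it either.

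Clusters of growing size, with all their diagrams, do converge to the whole spectrum. Replace $f_z(\lambda)$ by $e^{it\lambda}$ in (6), and rescale the $n$-th term so that $|t|=n$. Lemma 1 still applies, with a larger constant, because $\|e^{\pm in(A_K+E)}\|\le e^{n/2}$. For $n\ge2$ that term is then at most
$$\zeta\,\big[C\zeta\,(\beta^{d/m}+|t/n|^\alpha)\big]^{n-1}.$$
For small $\Gamma$, clusters of at most $k$ particles therefore give the Fourier transform of $\mu$ to within $2^{-k}$ for all $|t|\le ck\rho^{-1/\alpha}$.

We have not estimated the constant in (2). It may be small, so our bounds do not conflict with the agreement seen in the simulations of [1], which moreover concern a mixture. Theorem 3 concerns a window of unstable modes and leaves their total fraction open. For HNC at $d=3$, $m=12$, we have proved only that the error at fixed $\lambda$ starts at order $\rho^3$. A residual error for the full HNC approximation in that case would follow from Lemma 2 if the single integral $W_{K_4}$ at $\beta=0$ were shown to be nonzero.
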